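# Almost Unimodular Staffing Rules and a Goldberg–Seymour Theorem for Quasi-Line Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For shifts with circular 1's, the smallest workforce is the linear programming bound rounded up. We study work rules made of many blocks joined along an arbitrary graph. Each block is totally unimodular except for the column of one 0–1 variable. It meets the other blocks only through that variable and a second 0–1 variable, in constraints of the form "at most one." For exact demands, and rules that permit idleness, rounding up is short by at most one worker, and it is exact whenever it exceeds a local bound.

It follows that every quasi-line graph satisfies χ ≤ max{ω + 1, ⌈χ_f⌉}. The previous bound in terms of χ_f was χ_f + O(√χ_f). We also prove χ ≤ χ_f + O(1) for connected claw-free graphs with a stable set of size four and no clique cutset. The proofs reduce these problems to the Goldberg–Seymour theorem on edge coloring.

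## 1. Two Kinds of Rounding

The workforce problem is the integer program

$$\min \mathbf 1x\quad\text{s.t.}\quad Ax=b,\quad x\ge 0\text{ integer},\tag{1.1}$$

in which the columns of $A$ are the permitted work patterns and the integer vector $b$ lists the demands. Write $W$ for its value and $W_{LP}$ for the value of its linear relaxation.

Two quite different structures keep $W$ near $W_{LP}$. The first is the circle. Bartholdi, Orlin and Ratliff [1] showed that the covering form of (1.1) has $W=\lceil W_{LP}\rceil$ when $A$ has circular 1's in columns. Their change of variables leaves a matrix that is totally unimodular except for one column. Related ideas color proper circular-arc graphs [14], and give exact rounding for these graphs [13], for their fuzzy versions [8], and for nearly totally unimodular systems [9].

The second structure is matching. Let $\chi'$, $\chi'_f$ and $\Delta$ denote the chromatic index, fractional chromatic index and maximum degree of a loopless multigraph $H$. The Goldberg–Seymour theorem, proved by Chen, Jing and Zang [4], gives

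$$\chi'(H)\le\max\{\Delta(H)+1,\ \lceil\chi'_f(H)\rceil\}.\tag{1.2}$$

We combine the two structures. Let $J$ be a directed multigraph, with loops allowed. Call its vertices *junctions* and its edges *lines*. Each line has its own variable $p\in\{0,1\}$, its own integer vector $a$, and its own rules

$$Ma+dp\le c.\tag{1.3}$$

Throughout, we assume the following.

- $M$ is totally unimodular, and $d$ is an arbitrary integer column.
- $c$ is integer and nonnegative, so idleness is permitted.
- $M$ contains every unit row and its negative, so all variables are bounded.
- One coordinate of $a$, called $q$, is restricted by (1.3) to $\{0,1\}$. On a loop, (1.3) includes $p+q\le1$.

The variables $p$ and $q$ are the *ports* of the line. A *pattern* consists of one solution of (1.3) for each line, such that at every junction $v$

$$\sum_{e\text{ leaving }v}p_e+\sum_{e\text{ entering }v}q_e\le 1.\tag{1.4}$$

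The columns of $A$ are these patterns, and $b$ prescribes the total of every variable. The totals of $p_e$ and $q_e$ are written $P_e$ and $Q_e$.

For example, a line may be a sequence of duties subject to limits of the form "at most so many duties in this window." Its ports are its opening and closing duties, and a junction groups duties of which no worker may take two.

The *local bound* $\kappa$ is the least integer $k\ge0$ such that the port demands at each junction total at most $k$, and each line, taken alone, can be staffed by $k$ workers. We assume that $\kappa$ exists, since otherwise (1.1) is infeasible.

**Theorem 1.1:** For patterns defined by (1.3) and (1.4),

$$\kappa\le\lceil W_{LP}\rceil\le W\le\max\{\kappa+1,\ \lceil W_{LP}\rceil\}.$$

A solution meeting the upper bound can be found in time polynomial in the binary encoding of the rules and demands. If the undirected graph underlying $J$ has no $K_4$ minor, then $W=\lceil W_{LP}\rceil$.

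Our main applications concern patterns that are the stable sets of a graph of conflicts between duties. With unit demands, $W$ is then the chromatic number $\chi$ and $W_{LP}$ is the fractional chromatic number $\chi_f$. Let $\omega$ be the largest size of a clique. A graph is *quasi-line* if the neighborhood of every vertex is a union of two cliques. This class contains both the proper circular-arc graphs and the line graphs of multigraphs.

**Theorem 1.2:** Every quasi-line graph satisfies

$$\chi\le\max\{\omega+1,\ \lceil\chi_f\rceil\},$$

and a coloring meeting this bound can be found in polynomial time.

Thus $\chi=\lceil\chi_f\rceil$ whenever $\chi_f>\omega$.

A graph is *claw-free* if no vertex has three pairwise nonadjacent neighbors.

**Theorem 1.3:** There is an absolute constant $C$ such that $\chi\le\lceil\chi_f\rceil+C$ for every connected claw-free graph that has a stable set of size four and no clique cutset.

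The closest earlier work is by King and Reed [12], who obtained $\chi\le\chi_f+O(\sqrt{\chi_f})$ for quasi-line graphs. We take from them the idea of recording how many colors the two ends of a line share, and then passing to a multigraph. They first make these overlaps integer, which costs extra colors. We show that the possible overlaps form an interval with integer ends, and we represent the whole interval in the multigraph. The reduction then loses nothing.

We use (1.2) and the structure theorems of Chudnovsky and Seymour [6, 7] as cited results. The two polynomial-time claims also use the preprint [3], which attains (1.2) in time polynomial in the numbers of vertices and edges.

## 2. One Line at a Time

Fix a line. In this section, $b$ denotes the demand for its vector $a$, and $P,Q$ denote its port demands.

A *fractional $k$-schedule* puts nonnegative weights of total $k$ on the solutions $(p,a)$ of (1.3), with weighted sum $(P,b)$. It is an *integer* schedule if the weights are integers. Its *overlap* $\theta$ is the weight of the solutions with $p=q=1$.

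**Observation 2.1:** The overlap determines how the ports are used. The values $(p,q)=(1,1),(1,0),(0,1),(0,0)$ have respective weights

$$\theta,\qquad P-\theta,\qquad Q-\theta,\qquad k-P-Q+\theta.$$

As in [1], we remove the troublesome column by fixing its variable. As in Gijswijt's proof [9], we do so for two groups of workers at once. Let $y$ stand for the work done by those with $p=1$, and define

$$R(k)=\{y:\ My\le P(c-d),\quad M(b-y)\le(k-P)c\}.\tag{2.1}$$

**Lemma 2.1:** Let $k$ be an integer. A fractional $k$-schedule exists if and only if $0\le P\le k$ and $R(k)\ne\emptyset$. In that case the overlaps of the fractional $k$-schedules form an interval $[\alpha,\beta]$ with integer ends. Every integer in this interval is the overlap of an integer $k$-schedule.

**Proof:** Given a fractional schedule, let $y$ be the weighted sum of the vectors $a$ for which $p=1$. Then $0\le P\le k$ and $y\in R(k)$, and the coordinate $y_q$ is the overlap.

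Conversely, suppose $0\le P\le k$ and $R(k)\neq\emptyset$. The constraint matrix of (2.1) consists of $M$ and $-M$, so $R(k)$ is an integral polytope. The minimum $\alpha$ and maximum $\beta$ of $y_q$ over $R(k)$ are therefore integers. Fixing $y_q$ at an integer $\theta\in[\alpha,\beta]$ preserves total unimodularity, so some integer $y\in R(k)$ has $y_q=\theta$.

We now use the decomposition of Baum and Trotter [2]. If $z$ and $g$ are integer vectors, $t\ge0$ is an integer and $Mz\le tg$, then $z$ is a sum of $t$ integer solutions of $Ma\le g$. For $t=0$ the unit rows force $z=0$. For $t\ge1$, the system

$$Mz-(t-1)g\le Ma\le g$$

has the solution $z/t$, hence an integer solution, and induction applies to $z-a$.

Thus $y$ splits into $P$ solutions with $p=1$, and $b-y$ splits into $k-P$ solutions with $p=0$. This is an integer schedule with overlap $\theta$. Convex combinations give all the other values in $[\alpha,\beta]$. Q.E.D.

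## 3. A Triangle with a Tail

The construction in this section makes no use of (1.3). It applies when each line has any finite set of solutions with two 0–1 ports.

For each line choose integers $0\le\alpha\le\beta\le\min\{P,Q\}$, with $\alpha=0$ on loops. If the line runs from $u$ to $v$, replace it by two new vertices $w,z$ and four bundles of parallel edges:

| Bundle | Ends | Number of edges |
|---|---|---|
| 1 | $u,v$ | $\alpha$ |
| 2 | $u,w$ | $\beta-\alpha$ |
| 3 | $u,z$ | $P-\beta$ |
| 4 | $v,z$ | $Q-\alpha$ |

The result is a loopless multigraph $H$. Bundles 1, 2 and 3 hold $P$ edges in all and represent the port $p$. Bundles 1 and 4 hold $Q$ edges and represent $q$.

**Lemma 3.1:** Both statements below hold with all objects fractional, and also with all objects integer.

(i) If (1.1) has a solution of weight $k$ whose overlap on every line lies in that line's interval $[\alpha,\beta]$, then $H$ has a $k$-edge-coloring.

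(ii) Suppose every line has a $k$-schedule for each overlap in its interval. If $H$ has a $k$-edge-coloring, then (1.1) has a solution of weight $k$.

**Proof:** Represent the workers, or the colors, by the real interval $[0,k)$. A fractional edge coloring gives each edge a subset of measure one, with disjoint subsets for edges that meet. In the integer case, all sets below are taken to be unions of intervals $[i,i+1)$.

(i) For a given line, let $U$ and $V$ be the sets of workers with $p=1$ and with $q=1$. They have measures $P$ and $Q$, and $U\cap V$ has measure $\theta\in[\alpha,\beta]$. Choose $I_1\subseteq U\cap V$ of measure $\alpha$. Since $\theta\le\beta\le P$, we can choose $I_2$ of measure $\beta-\alpha$ with

$$(U\cap V)\setminus I_1\ \subseteq\ I_2\ \subseteq\ U\setminus I_1.$$

Put $I_3=U\setminus(I_1\cup I_2)$ and $I_4=V\setminus I_1$. Divide each $I_j$ equally among the edges of bundle $j$.

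There is no conflict at $w$. There is none at $z$, because $I_3$ is disjoint from $V$. There is none at a junction, by (1.4).

(ii) For a given line, let $U$ be the set of colors on bundles 1, 2 and 3, and let $V$ be the set on bundles 1 and 4. These have measures $P$ and $Q$.

The set $U\cap V$ contains the colors of bundle 1. It contains no color of bundle 3, which meets bundle 1 at $u$ and bundle 4 at $z$. Its measure $\theta$ therefore lies in $[\alpha,\beta]$.

Take a $k$-schedule with overlap $\theta$. By Observation 2.1, we may distribute its solutions among the workers so that $p=1$ exactly on $U$ and $q=1$ exactly on $V$. Do this for every line. Because the edge coloring is proper, each worker obeys (1.4). Q.E.D.

Return now to the rules (1.3). For an integer $k\ge\kappa$, every line has a $k$-schedule, since we may add idle workers. Let $H(k)$ be the multigraph built from the intervals of Lemma 2.1. The two lemmas give

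**Observation 3.1:** For every integer $k\ge\kappa$,

$$W\le k\iff\chi'(H(k))\le k,\qquad\qquad W_{LP}\le k\iff\chi'_f(H(k))\le k.$$

## 4. One Worker to Spare

To use the full strength of (1.2), we must check that the new vertices do not have large degree.

**Lemma 4.1:** If $k\ge\kappa+1$, then $\Delta(H(k))\le k-1$.

**Proof:** The degree of a junction is its total port demand, which is at most $\kappa$. A vertex $w$ has degree at most $P\le\kappa$.

Consider a vertex $z$. Its line has an integer $(k-1)$-schedule, say with overlap $\theta$. Observation 2.1 gives $P+Q-\theta\le k-1$. Adding an idle worker gives a $k$-schedule with the same overlap, so $\theta\le\beta$. Hence

$$\deg z=P+Q-\alpha-\beta\le P+Q-\theta\le k-1.$$

Q.E.D.

**Proof of the bounds in Theorem 1.1:** Pad an optimal fractional solution with the idle pattern until its weight is $\lceil W_{LP}\rceil$. By (1.4), the port demand at each junction is at most this weight. By Lemma 2.1, each line has an integer schedule of this weight. Therefore $\kappa\le\lceil W_{LP}\rceil$, and clearly $\lceil W_{LP}\rceil\le W$.

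Next let $k=\max\{\kappa+1,\lceil W_{LP}\rceil\}$. Observation 3.1 gives $\chi'_f(H(k))\le k$, and Lemma 4.1 gives $\Delta(H(k))+1\le k$. By (1.2), $\chi'(H(k))\le k$, so $W\le k$.

Finally, suppose $J$ has no $K_4$ minor, and take $k=\lceil W_{LP}\rceil$. Duplicating, subdividing or deleting edges, and adding pendant edges, cannot create such a minor. So $H(k)$ has none. Seymour [15] proved that $\chi'=\lceil\chi'_f\rceil$ for loopless multigraphs without a $K_4$ minor. Observation 3.1 again gives $W\le k$. Q.E.D.

The spare worker cannot be avoided in general. If each line is a single duty with $p=q$, then (1.1) is the edge coloring problem for $J$. The Petersen graph with unit demands has $\kappa=W_{LP}=3$ and $W=4$. Moreover, deciding whether a cubic graph needs the fourth color is NP-hard [11].

## 5. Building the Roster

With demands in binary, $H(k)$ may have exponentially many edges. We store it as a simple graph with edge multiplicities, and proceed as follows.

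**Step 0: Compute $\kappa$.** System (2.1) is linear in $y$ and $k$ together, and it is relaxed when $k$ grows, because $c\ge0$. For each line, minimize $k\ge P$ subject to (2.1) and round up. Take the largest of these numbers and of the junction demands.

**Step 1: Choose the workforce.** Find by bisection the least integer $k\ge\kappa+1$ with $\chi'_f(H(k))\le k$. Express the edge multiplicities of $H(k)$ as a combination of polynomially many matchings, with weights $\lambda_1,\dots,\lambda_r$ of total $k$. The empty matching is allowed.

**Step 2: Color the edges.** Use matching $i$ as a color class $\max\{0,\lfloor\lambda_i\rfloor-1\}$ times. Color the remaining multigraph $H'$ by the algorithm of [3].

**Step 3: Recover the patterns.** Read off the overlap on each line. Construct an integer schedule with that overlap by Lemma 2.1, and combine the schedules by Lemma 3.1(ii).

**Lemma 5.1:** This procedure uses $\max\{\kappa+1,\lceil W_{LP}\rceil\}$ workers, some possibly idle, and runs in polynomial time.

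**Proof:** By Observation 3.1, the test in Step 1 is monotone in $k$ and finds the stated number. Staffing the lines separately shows that $k\le\kappa|E(J)|+1$. The intervals $[\alpha,\beta]$ are found by linear programming. The dual of fractional edge coloring is separated by weighted matching, so the ellipsoid method performs the test and supplies the $\lambda_i$ in polynomial time [10].

The weights left over in Step 2 satisfy $\min\{\lambda_i,1\}\le\lambda_i'<2$. Their total $k'$ is an integer less than $2r$, so $H'$ has polynomially many edges and $\chi'_f(H')\le k'$.

By Lemma 4.1, the matchings that miss a given vertex have $\lambda$-weight at least one. They therefore have $\lambda'$-weight at least one. Thus $\Delta(H')\le k'-1$, and the algorithm of [3] needs at most $k'$ colors.

Step 3 must split an integer vector $z$ with $Mz\le tg$ into $t$ solutions, where $t$ may be large. Write $z/t$ as a convex combination of at most $n+1$ vertices of $\{a:Ma\le g\}$, where $n$ is the number of variables. Multiply the coefficients by $t$, and use each vertex as often as the integer part of its coefficient. At most $n$ solutions remain, and these are found one at a time as in Lemma 2.1.

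Finally, number the workers so that equal matchings are consecutive. Within each of the four port classes of a line, assign equal solutions consecutively. Each line adds only polynomially many breakpoints to the list of workers, so the roster is a polynomial list of patterns with multiplicities. Q.E.D.

This completes the proof of Theorem 1.1.

## 6. Strips, Thick and Thin

A *strip* is a graph with two designated cliques $X$ and $Y$, possibly empty. Place disjoint strips on the lines of $J$. At each junction, make one clique out of the sets $X$ of the leaving lines and the sets $Y$ of the entering lines. The resulting graph is a *composition* of the strips.

The solutions on a line are the stable sets of its strip, and the ports record whether the set meets $X$ and whether it meets $Y$. With unit demands on the vertices, $P=|X|$ and $Q=|Y|$, a schedule is a coloring.

A strip is a *linear interval strip* if its vertices can be ordered so that $X$ is an initial segment, $Y$ is a final segment, and any vertex between two adjacent vertices is adjacent to both.

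**Observation 6.1:** The stable sets of a linear interval strip are described by rules of the form (1.3).

Indeed, $X$, $Y$ and all maximal cliques are segments. The clique inequalities and the equations $\sum_{i\in X}a_i=p$ and $\sum_{i\in Y}a_i=q$ thus have consecutive 1's in rows on the vertex variables. Such a matrix is totally unimodular. It remains so when we append the unit column of $q$, unit rows, and negatives of rows.

Claw-free graphs require more general strips. A *template* (a trigraph in [6]) is a finite set in which every pair is *adjacent*, *nonadjacent* or *undecided*, the undecided pairs being disjoint. It has two designated subsets $X,Y$, each consisting of pairwise adjacent elements.

A *thickening* replaces each element $i$ by a clique $B_i$ of size $n_i$. All edges between $B_i$ and $B_j$ are present for an adjacent pair, none for a nonadjacent pair, and an arbitrary set for an undecided pair. The cliques belonging to $X$ and to $Y$ form the two ends of the strip.

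For an undecided pair, let $\nu_{ij}$ be the largest number of disjoint nonadjacent vertex pairs between $B_i$ and $B_j$. Call a set of elements *admissible* if it contains no adjacent pair. A *plan* is a nonnegative weighting $\lambda$ of the admissible sets with

$$\sum_{S\ni i}\lambda_S=n_i\ \text{ for all }i,\qquad\sum_{S\supseteq\{i,j\}}\lambda_S\le\nu_{ij}\ \text{ for undecided }\{i,j\}.\tag{6.1}$$

**Observation 6.2:** A fractional coloring of a thickening gives a plan, and an integer plan gives a coloring. In both directions the weight and the overlap are preserved.

The first statement holds because a fractional matching in a bipartite graph is no larger than a maximum matching. For the second, give disjoint nonadjacent vertex pairs to the sets that contain an undecided pair, and distribute the other vertices arbitrarily.

We need two kinds of template. A template is *linear* if it has an order in which $X$ is initial, $Y$ is final, and any element between an adjacent or undecided pair is adjacent to both.

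A template is *cellular* if it is partitioned into a *core* of at most 13 elements and any number of *cells*, subject to the following conditions.

(a) Each element outside the core has type 1, 2 or 3. Elements of one cell have different types, and elements of the same type are adjacent.

(b) Adjacency between elements of different cells depends only on their types. For an element outside the core, its type also determines its adjacency to each core element and its membership in $X$ and in $Y$.

(c) Every undecided pair lies in the core or is a cell of size two. Every cell of size three contains an adjacent pair.

**Lemma 6.1:** There is an absolute integer constant $C\ge1$ with the following property. Suppose a thickening of a linear or cellular template has a fractional coloring of integer weight $k$ and overlap $\theta$. Then it has a $(k+C)$-coloring with overlap $\lfloor\theta\rfloor$, and one with overlap $\lceil\theta\rceil$.

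**Proof:** *Linear templates.* We use a familiar simplification of pairs of cliques (compare [8, 12]). Let $i<j$ be undecided. By König's theorem, some $\nu_{ij}$ vertices meet all nonadjacent pairs between $B_i$ and $B_j$. Let $B_i'$ and $B_j'$ consist of the other vertices. Delete all edges between $B_i$ and $B_j$ except those between $B_i'$ and $B_j'$. This leaves $\nu_{ij}$ unchanged, so the plans are unchanged.

Order the vertices by their cliques, putting $B_i'$ last in $B_i$ and $B_j'$ first in $B_j$. After all undecided pairs are treated, we have a linear interval strip, and the given fractional coloring is still valid. Lemma 2.1 provides $k$-colorings with both required overlaps. Observation 6.2 carries them back to the original strip.

*Cellular templates.* We shall make all but a bounded part of the plan integer.

The *shape* of an admissible set records its intersection with the core and, for each cell it meets, the set of types used there. These sets of types are the *parts* of the shape. The names of the cells are not recorded. By (a) the parts are disjoint, so a shape has at most three parts and there are at most $s=15\cdot2^{13}$ shapes.

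Take the plan given by the fractional coloring. Let $m_\sigma$ be the weight of shape $\sigma$, and discard shapes of weight zero. Introduce a variable $y(L,\sigma,T)\ge0$ whenever $T$ is a part of $\sigma$ and is the set of types of an admissible subset of the cell $L$. It stands for the weight with which $L$ supplies that part. Impose the constraints (6.1) belonging to each cell, together with

$$\sum_Ly(L,\sigma,T)=m_\sigma,\qquad\qquad\sum_Ty(L,\sigma,T)\le m_\sigma.\tag{6.2}$$

The given plan provides a solution.

Conversely, every solution gives a plan with the same weight and overlap. For fixed $\sigma$, the vector $y/m_\sigma$ is a convex combination of matchings that assign all parts to distinct cells. By (b), each such matching, together with the core elements of $\sigma$, is an admissible set of shape $\sigma$. The overlap and the core constraints depend only on the numbers $m_\sigma$.

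The constraints of a single cell define an integral polytope, because they have consecutive 1's in columns. For a cell of size three, put the rows of an adjacent pair first and last. For an undecided cell, put the row of $\nu_{ij}$ in the middle. The other cells have at most two rows.

Choose $y$ to be a vertex of the whole system. Each shape contributes at most three equations to (6.2). Its variables total at most $3m_\sigma$, so it also contributes at most three tight inequalities. Hence $y$ lies on a face of dimension at most $6s$ of the product of the cell polytopes, and all but $6s$ cells are at integer vertices. A cell has at most $3s$ variables, so at most $f=18s^2$ entries of $y$ are not integers.

We now remove whole sets. Suppose $m=m_\sigma>4(f+1)$. Form the bipartite graph between the parts of $\sigma$ and the cells, with edge weights $y$. Call a cell *heavy* if its weighted degree exceeds $m-1$. There are at most three heavy cells.

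Ignore the edges of weight less than one, whose total weight is at most $f$. Every part and every heavy cell still has weighted degree greater than $3m/4$, and no degree exceeds $m$. So any $r\le3$ of these vertices on one side have more than $3r/4$ neighbors, and hence at least $r$. Hall's theorem gives a matching covering the parts and another covering the heavy cells. By the Mendelsohn–Dulmage theorem, one matching covers both.

Set aside the corresponding admissible set as a color class. Subtract one from its variables $y$, from $m_\sigma$, and from the numbers $n_i$ and $\nu_{ij}$ that it uses. All constraints still hold, since the heavy cells were covered. The number of noninteger entries does not change. Repeat as long as possible.

At most $k$ classes are set aside, and what remains is a plan of weight at most $4s(f+1)$. An admissible set has at most 16 elements. So the remaining demands, which are integers, total at most $C=64s(f+1)$.

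It remains to obtain the right overlap. The classes set aside and the remaining demands in $X\cap Y$ contribute an integer to $\theta$. The rest, say $\theta_0$, comes from admissible pairs with one element in $X\setminus Y$ and the other in $Y\setminus X$. These pairs form a flow of value $\theta_0$ in a bipartite network whose capacities are the remaining integers $n_i$ and $\nu_{ij}$. So there are integer flows of values $\lfloor\theta_0\rfloor$ and $\lceil\theta_0\rceil$.

Use the pairs of either flow as classes, and meet all other remaining demand with singletons. This adds at most $C$ classes, and Observation 6.2 gives the coloring. Q.E.D.

## 7. Applications

### A. Quasi-line graphs

Two disjoint cliques form a *nonlinear homogeneous pair* if their union contains an induced four-cycle, and every other vertex is adjacent to all or none of each clique. We use three known facts.

1. A quasi-line graph with a nonlinear homogeneous pair has a proper quasi-line subgraph with the same chromatic number. The subgraph can be found, and its colorings converted back, in polynomial time [5, Lemma 15].
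2. A connected quasi-line graph with no such pair and no clique cutset is a circular interval graph (that is, a proper circular-arc graph) or a composition of linear interval strips [7; see also 12].
3. Circular interval graphs satisfy $\chi=\lceil\chi_f\rceil$ [13], and can be colored optimally in polynomial time [14].

**Proof of Theorem 1.2:** Take a counterexample with the fewest vertices plus edges. Neither $\omega$ nor $\chi_f$ increases on passing to a subgraph. Hence the graph is connected and has no clique cutset. By the three facts, it is a composition of linear interval strips.

If the sets $X$ and $Y$ of a loop intersect, they cover its strip, which then lies inside the junction clique. Replace that strip by a complete one with $X$ equal to all its vertices and $Y$ empty. On every loop, add the rule $p+q\le1$, which only appends a unit row to $M$.

The patterns are now exactly the stable sets, and Observation 6.1 lets us apply Theorem 1.1. The demand at a junction is the size of a clique. Each strip is an interval graph, so it can be colored with $\omega$ colors. Thus $\kappa\le\omega$, and the graph is not a counterexample.

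King and Reed [12] carry out the reduction to circular interval graphs and explicit compositions in polynomial time. Fact 3 and Lemma 5.1 color the resulting pieces within the stated bound. Q.E.D.

Replacing vertices by cliques preserves the quasi-line property. The inequality of Theorem 1.2 therefore holds for arbitrary nonnegative integer demands, with all three parameters weighted.

### B. Claw-free graphs

We need the following consequence of the structure theorem of Chudnovsky and Seymour [6, Section 7]. The marker vertices of their strips are omitted here. Their three-cliqued, icosahedral and antiprismatic outcomes do not arise, since these have no stable set of size four.

*A connected claw-free graph with a stable set of size four is either quasi-line or a composition, without loops, of at least two nonempty strips. Each strip has $Y=\emptyset$, or is a single vertex, or is a thickening of one of the following templates.*

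- *(Class $\mathcal Z_1$.) A linear template.*
- *(Class $\mathcal Z_2$.) A subset of three cliques $\{a_i\},\{b_i\},\{c_i\}$, with the $a$'s forming $X$ and the $b$'s forming $Y$. Here $a_i$ is adjacent to $b_j$ exactly when $i=j$, and $c_i$ is adjacent to $a_j$ and $b_j$ exactly when $i\ne j$. As an exception, two elements with the same index may be undecided if the third is absent.*
- *(Class $\mathcal Z_3$.) The edges of a simple graph containing a path $h_2h_3h_4$ whose vertices meet every edge. The edges at $h_2$ form $X$ and those at $h_4$ form $Y$. Edges are adjacent exactly when they share an end, with two exceptions. The pair $h_2h_3,\ h_3h_4$ is nonadjacent or undecided, and the two edges at a vertex of degree two outside the path may be undecided.*
- *(Classes $\mathcal Z_4,\mathcal Z_5$.) A template with at most 13 elements.*

**Proof of Theorem 1.3:** By Theorem 1.2, we may assume that the graph is such a composition. A strip with $Y=\emptyset$ consists of $X$ alone, since otherwise $X$ would be a clique cutset. Such strips, like single vertices, are linear.

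The templates in classes $\mathcal Z_2$ to $\mathcal Z_5$ are cellular:

- In $\mathcal Z_2$, the core is empty, the cells are given by the indices, and the types by the letters.
- In $\mathcal Z_3$, the core consists of the edges within $\{h_2,h_3,h_4\}$. The edges at each other vertex form a cell, and the type of such an edge is its end on the path.
- In $\mathcal Z_4$ and $\mathcal Z_5$, the whole template is the core.

Take a fractional coloring of weight $k=\lceil\chi_f\rceil$, and let $\theta_e$ be its overlap on line $e$. Build $H$ with $\alpha_e=\lfloor\theta_e\rfloor$ and $\beta_e=\lceil\theta_e\rceil$. Lemma 3.1(i) gives $\Delta(H)\le\chi'_f(H)\le k$, so (1.2) gives $\chi'(H)\le k+1\le k+C$.

By Lemma 6.1, every strip has a $(k+C)$-coloring for each integer overlap in its interval. Lemma 3.1(ii) combines these into a $(k+C)$-coloring of the graph. Q.E.D.

The number four in Theorem 1.3 cannot be lowered to three. Take an even number $N$ of copies of a triangle $t_0t_1t_2$ with pendant edges $t_ru_r$, where indices are read modulo 3. For copies $i<j$, join a vertex of index $r$ in copy $i$ to all vertices of copy $j$ except those of index $r+1$.

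A stable set that meets two copies has size two. A stable triple therefore lies in one copy and uses all three indices, so no vertex of another copy is adjacent to all of it. Each copy is claw-free, and hence so is the whole graph.

The graph is connected and has no clique cutset. For suppose a clique $K$ separated it into two sides. The vertices of each index form a clique, so one side uses a single index. Fix a vertex on that side and look at another copy. There the opposite side can use only one further index, so $K$ contains both vertices of the third index. It then contains no other vertex of that copy, and two adjacent triangle vertices lie on opposite sides, a contradiction.

Any two stable triples in one copy intersect. A coloring thus has at most $N$ classes of size three, which gives $\chi\ge5N/2$. On the other hand, give weight $1/2$ to each triple $\{t_r,u_{r+1},u_{r+2}\}$. Pair off the copies, and cover the remaining demand of each pair by three nonadjacent pairs of triangle vertices, each of weight $1/2$. This gives $\chi_f\le9N/4$, so $\chi-\chi_f\ge N/4$.

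## References

[1] Bartholdi, J. J., III, J. B. Orlin and H. D. Ratliff, "Circular 1's and Cyclic Staffing," Research Report 77-11, University of Florida, 1977. See also *Operations Research*, Vol. 28, 1980, pp. 1074–1085.

[2] Baum, S. and L. E. Trotter, Jr., "Integer Rounding and Polyhedral Decomposition for Totally Unimodular Systems," in *Optimization and Operations Research*, Springer, 1978.

[3] Chen, G., Y. Hao, X. Yu and W. Zang, "A Short Proof of the Goldberg–Seymour Conjecture," arXiv:2407.09403, 2024.

[4] Chen, G., G. Jing and W. Zang, "Proof of the Goldberg–Seymour Conjecture on Edge-Colorings of Multigraphs," *Journal of Combinatorial Optimization*, Vol. 50, 2025.

[5] Chudnovsky, M., A. D. King, M. Plumettaz and P. Seymour, "A Local Strengthening of Reed's ω, Δ, χ Conjecture for Quasi-Line Graphs," *SIAM Journal on Discrete Mathematics*, Vol. 27, 2013. Numbering as in arXiv:1109.2112.

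[6] Chudnovsky, M. and P. Seymour, "Claw-Free Graphs. V. Global Structure," *Journal of Combinatorial Theory, Series B*, Vol. 98, 2008.

[7] Chudnovsky, M. and P. Seymour, "Claw-Free Graphs. VII. Quasi-Line Graphs," *Journal of Combinatorial Theory, Series B*, Vol. 102, 2012.

[8] Eisenbrand, F. and M. Niemeier, "Coloring Fuzzy Circular Interval Graphs," *European Journal of Combinatorics*, Vol. 33, 2012.

[9] Gijswijt, D., "Integer Decomposition for Polyhedra Defined by Nearly Totally Unimodular Matrices," *SIAM Journal on Discrete Mathematics*, Vol. 19, 2005.

[10] Grötschel, M., L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[11] Holyer, I., "The NP-Completeness of Edge-Coloring," *SIAM Journal on Computing*, Vol. 10, 1981.

[12] King, A. D. and B. Reed, "Asymptotics of the Chromatic Number for Quasi-Line Graphs," *Journal of Graph Theory*, Vol. 73, 2013; arXiv:1102.0805.

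[13] Niessen, T. and J. Kind, "The Round-Up Property of the Fractional Chromatic Number for Proper Circular Arc Graphs," *Journal of Graph Theory*, Vol. 33, 2000.

[14] Orlin, J. B., M. A. Bonuccelli and D. P. Bovet, "An O(n²) Algorithm for Coloring Proper Circular Arc Graphs," *SIAM Journal on Algebraic and Discrete Methods*, Vol. 2, 1981.

[15] Seymour, P. D., "Colouring Series-Parallel Graphs," *Combinatorica*, Vol. 10, 1990.
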